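\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,bm,fullpage,natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}\newtheorem{remark}{Remark}

\def\PP{\mathbb{P}}
\def\EE{\mathbb{E}}
\def\RR{\mathbb{R}}
\def\R{\mathcal{R}}
\def\X{\bm{X}}
\def\Y{\bm{Y}}
\def\W{\bm{W}}
\def\eps{\varepsilon}
\def\Eps{\bm{\varepsilon}}
\def\wh{\widehat}
\def\wt{\widetilde}
\def\T{\top}
\def\op{{\rm op}}
\def\tr{{\rm tr}}
\def\rank{{\rm rank}}
\def\sw{\Sigma_W}
\def\sz{\Sigma_Z}

\begin{document}
\title{Prediction under latent factor regression:\\ a short proof of the master risk bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bing, Bunea, Strimas-Mackey and Wegkamp bounded the prediction risk of least squares on an arbitrary design-dependent subspace under a latent factor regression model. We give a short, self-contained proof of their master theorem. The bound follows from two applications of a one-sided comparison between the population and sample covariance matrices, and we prove that comparison with a single Gaussian integral. No covering argument or result from random matrix theory is needed, and the operator norm of the noise matrix is never estimated. The same proof allows a latent dimension proportional to the sample size, and features with only four moments. We also show that two formulas for the predictor, treated as equal in the original paper, can differ, and that only the projection formula obeys the bound in general.
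\end{abstract}

\section{Introduction}

This note concerns the finite sample risk of predicting a response $Y\in\RR$ linearly from features $X\in\RR^p$, when both are driven by a hidden vector $Z\in\RR^K$:
\begin{equation}\label{model}
Y=Z^\T\beta+\eps,\qquad X=AZ+W.
\end{equation}
Here $A\in\RR^{p\times K}$ and $\beta\in\RR^K$ are fixed, while $Z$, $W$ and $\eps$ are centered and independent. The data are $n$ independent copies of $(X,Y)$, stacked into $\X\in\RR^{n\times p}$ and $\Y\in\RR^n$.

Many predictors first choose a matrix $\wh B=\wh B(\X)\in\RR^{p\times q}$ and then run least squares over its range. If $P_{\wh B}$ is the orthogonal projection onto that range, the prediction at a new point $X_*$ is
\begin{equation}\label{pred}
\wh Y^*_{\wh B}=X_*^\T\wh\alpha,\qquad \wh\alpha=P_{\wh B}(\X P_{\wh B})^+\Y .
\end{equation}
Principal component regression (PCR) takes the leading right singular vectors of $\X$ as the columns of $\wh B$. The minimum-norm interpolator takes $\wh B=I_p$.

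The main result of \citet{BBSW}, their Theorem 2, bounds the risk
\[
\R(\wh B)=\EE\big[(Y_*-\wh Y^*_{\wh B})^2\mid \X,\Y\big]
\]
for every such $\wh B$, where $(X_*,Y_*)$ is a fresh observation. Their guarantees for adaptive PCR and for interpolation are consequences of it. Our aim is a simpler proof of this theorem.

\subsection{Contributions and organization of the paper}

{\bf 1. A short derivation of the risk bound.} Theorem \ref{thm_main} in Section \ref{sec_risk} is the master theorem, under a slightly weaker condition on $K$. Its proof works in the feature space throughout. It uses one change of norm inequality, one decomposition of $\wh\alpha$, and the usual tail bound for a sub-Gaussian quadratic form.

\medskip\noindent
{\bf 2. An elementary proof of the change of norm.} Lemma \ref{lem_norm} is the only step that is uniform over directions in $\RR^p$. We obtain it from the inequalities of Hadamard, Cauchy--Schwarz and Markov. It requires nothing of the tails of $W$. Section \ref{sec_existing} compares the argument with earlier ones.

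\medskip\noindent
{\bf 3. A correction to the definition of the predictor.} \citet{BBSW} introduce the coefficient vector as $\wh B(\X\wh B)^+\Y$, and identify it with (\ref{pred}) in their Lemma 11. The identification is valid in their three applications, but not for all $\wh B$. Section \ref{sec_general} shows that the bound can fail for $\wh B(\X\wh B)^+\Y$, so the theorem has to be read as a statement about (\ref{pred}). We also give a version that holds for $\wh B(\X\wh B)^+\Y$ without restriction.

\medskip\noindent
The proofs are in the Appendix. The whole proof of Theorem \ref{thm_main} consists of Appendices \ref{app_main} and \ref{app_aux}.

\paragraph{Notation}
For a matrix $M$, we write $M^+$ for its Moore--Penrose inverse, $\sigma_k(M)$ for its $k$th largest singular value, and $\|M\|_\op$ and $\|M\|_F$ for its operator and Frobenius norms. The Euclidean norm is $\|\cdot\|$, and $\|v\|_\Sigma^2=v^\T\Sigma v$. The positive semi-definite order is $\preceq$, and $P^\perp=I_p-P$. The matrix $\W$ and the vector $\Eps$ stack the $n$ copies of $W$ and $\eps$. The symbol $\lesssim$ hides a factor that depends only on the constants $\gamma_\eps,\gamma_z,\gamma_w$ below. Results in other papers are numbered as in their arXiv versions.

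\section{Bounding the risk}\label{sec_risk}

\subsection{Preliminaries}

Call a random vector $\xi$ $\gamma$ sub-Gaussian if $\EE e^{u^\T\xi}\le e^{\gamma^2\|u\|^2/2}$ for all $u$. The model is that of \citet{BBSW}.

\begin{definition}[Sub-Gaussian factor regression model]\label{def_model}
Equation (\ref{model}) holds with $Z,W,\eps$ centered and mutually independent, with covariances $\sz,\sw,\sigma^2$. The matrices $A$ and $\sz$ have rank $K\ge1$. Moreover, $\eps$ is $\sigma\gamma_\eps$ sub-Gaussian, $Z=\sz^{1/2}\wt Z$ and $W=\sw^{1/2}\wt W$, where $\wt Z$ and $\wt W$ have identity covariance and are $\gamma_z$ and $\gamma_w$ sub-Gaussian, respectively.
\end{definition}

We set
\[
S=A\sz A^\T,\qquad \Sigma=\EE[XX^\T]=S+\sw,\qquad \delta_W=\|\sw\|_\op+\frac{\tr(\sw)}{n}.
\]
The original definition of $\delta_W$ carries a factor $c(\gamma_w)$, which we absorb into $\lesssim$.

\subsection{Upper bound of the risk}

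The bound depends on $\wh B$ through the rank of the retained part of the design, its smallest non-zero singular value, and the size of the discarded part:
\[
\wh r=\rank(\X P_{\wh B}),\qquad \wh\eta=\frac1n\sigma_{\wh r}^2(\X P_{\wh B}),\qquad \wh\psi=\frac1n\sigma_1^2(\X P_{\wh B}^\perp).
\]
If $\wh r=0$, we put $\wh\eta=\infty$.

\begin{thm}\label{thm_main}
Let $(X,Y)$ follow Definition \ref{def_model}, and suppose that $K\vee\log n\le Cn$ with $C=2^{-14}\gamma_z^{-4}$. For any $\wh B=\wh B(\X)$, with probability at least $1-4/n$,
\begin{equation}\label{bound}
\begin{aligned}
\R(\wh B)-\sigma^2\ \lesssim\ &\left[\frac{\|\sw\|_\op}{\wh\eta}\,\wh r+\Big(1+\frac{\delta_W}{\wh\eta}\Big)(K\wedge\wh r+\log n)\right]\frac{\sigma^2}{n}\\
&+\left[\Big(1+\frac{\|\sw\|_\op}{\wh\eta}\Big)\delta_W+\Big(1+\frac{\delta_W}{\wh\eta}\Big)\wh\psi\right]\beta^\T(A^\T A)^{-1}\beta .
\end{aligned}
\end{equation}
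\end{thm}

The original hypothesis $K\le Cn/\log n$ implies ours for $n\ge3$, and the conclusion is void for $n\le4$.

The proof treats (\ref{model}) as an ordinary regression on $X$. With $a=A(A^\T A)^{-1}\beta$, we have $Y=X^\T a-W^\T a+\eps$, so the task is to bound $\|\wh\alpha-a\|_\Sigma$. Lemma \ref{lem_norm} shows that, with high probability,
\begin{equation}\label{change}
\|v\|_\Sigma^2\ \lesssim\ \frac1n\|\X v\|^2+\delta_W\|v\|^2\qquad\text{for all }v\in\RR^p .
\end{equation}
For the vectors produced by least squares, both norms on the right are immediate.
\begin{itemize}
\item On the row space of $\X P_{\wh B}$, we have $\|v\|^2\le\|\X v\|^2/(n\wh\eta)$. This gives the factor $1+\delta_W/\wh\eta$.
\item The component of $a$ orthogonal to that space has norm at most $\|a\|$, and $\X$ maps it to $\X P_{\wh B}^\perp a$. This gives the term $(\wh\psi+\delta_W)\|a\|^2$.
\end{itemize}

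\begin{remark}\label{rem_tails}
The features need not be sub-Gaussian. Suppose only that, for some $L\ge1$,
\[
\EE(Z^\T u)^4\le L\,(u^\T\sz u)^2\ \text{ for all }u,\qquad \EE(W^\T a)^4\le L\,(a^\T\sw a)^2\ \text{ for the one vector }a.
\]
Then Theorem \ref{thm_main} holds with $C=2^{-11}/L$ and a hidden factor depending on $L$ and $\gamma_\eps$. The two changes to the proof are given at the end of Appendix \ref{app_main}.
\end{remark}

\subsection{Existing results and proofs}\label{sec_existing}

The only earlier proof of (\ref{bound}) that we know of is that of \citet{BBSW}. It bounds the signal and noise parts of the risk separately, through four lemmas (their Lemmas 12--15), and reaches the latent space by inverting the $n\times K$ matrix of factors. This requires a lower bound on the smallest singular value of that matrix, quoted from \citet[Theorem 5.39]{Vershynin}, and an upper bound on $\|\W\|_\op$ (their Lemma 18). Each rests on a covering argument. In our proof, (\ref{change}) replaces both matrix bounds and the inversion, and the four lemmas reduce to a few displays. We keep from their proof the vector $a$, the splitting of $\X a$ along $P_{\wh B}$, and the treatment of $\Eps$ by a quadratic form whose trace is bounded through its rank.

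The change of norm is not a new idea, and comparisons of regularized covariances are standard in ridge regression \citep{CDV}. The closest use is by \citet[Section 3.2 and Corollary 5]{HW}. They prove an inequality of the form (\ref{change}) for sub-Gaussian features and apply it to the bias and variance of PCR in a well-specified linear model. They deduce it from the two-sided concentration theorem of \citet{KL}, which relies on generic chaining. Sharper bounds for PCR were recently obtained by \citet{Kim}, for features with independent whitened coordinates. These works treat spectral methods rather than an arbitrary $\wh B$.

Replacing a covering by an average over directions is the PAC-Bayesian idea, used for least squares by \citet{AC} and for lower tails of sample covariance matrices by \citet{Oliveira} and \citet{Mourtada}. Lemma \ref{lem_norm} is inspired by those arguments, and by the practice of bounding an expected posterior probability \citep{GGV}. It uses one centered Gaussian law whose precision matrix is the matrix to be bounded. Hadamard's inequality bounds its density by a product over the observations, so no relative entropy, truncation or separate concentration step is needed. We have not seen this version of the argument elsewhere. Lemma \ref{lem_quad} and the method of its proof are due to \citet{HKZ}.

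\section{The two formulas for the predictor}\label{sec_general}

Let $\wt H=\wh B(\X\wh B)^+$ and $\wt\alpha=\wt H\Y$. Both $\wt\alpha$ and $\wh\alpha$ minimize $\|\Y-\X\alpha\|$ over the range of $\wh B$, but they may break ties differently. For $\X=(1,1)$ and $\wh B={\rm diag}(1,2)$, we get $\wt H=(1,4)^\T/5$, whereas $P_{\wh B}(\X P_{\wh B})^+=(1,1)^\T/2$. The proof of Lemma 11 in \citet{BBSW} misses this because it checks only two of the four Penrose conditions.

\begin{prop}\label{prop_general}
Assume the conditions of Theorem \ref{thm_main}.
\begin{enumerate}
\item[(a)] If $\wh B$ has orthonormal columns, or if $\rank(\X\wh B)=\rank(\wh B)$, then $\wt\alpha=\wh\alpha$.
\item[(b)] For any $\wh B=\wh B(\X)$, the excess risk of $\wt\alpha$ satisfies (\ref{bound}) with probability at least $1-4/n$, provided that $\wh\eta$ is replaced by $1/(n\|\wt H\|_\op^2)$ and the term $\delta_W\|I_p-\wt H\X P_{\wh B}\|_\op^2\,\beta^\T(A^\T A)^{-1}\beta$ is added on the right.
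\item[(c)] The unmodified bound (\ref{bound}) is false for $\wt\alpha$. For every $n$ and every value of the hidden factor, there are a Gaussian model and a fixed $\wh B$ for which it holds with arbitrarily small probability.
\end{enumerate}
\end{prop}

Part (a) covers PCR and the minimum-norm interpolator. It also covers the Essential Regression predictor on the event used by \citet{BBSW}, where $\wh B$ has $K$ columns and $\wh r=K$. Their applications are therefore not affected by this distinction.

\begin{thebibliography}{11}

\bibitem[Audibert and Catoni(2011)]{AC}
J.-Y. Audibert and O. Catoni. Robust linear least squares regression. \emph{Ann. Statist.}, 39(5):2766--2794, 2011.

\bibitem[Bing et~al.(2021)]{BBSW}
X. Bing, F. Bunea, S. Strimas-Mackey and M. Wegkamp. Prediction under latent factor regression: adaptive PCR, interpolating predictors and beyond. \emph{J. Mach. Learn. Res.}, 22(177):1--50, 2021. arXiv:2007.10050.

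\bibitem[Caponnetto and De~Vito(2007)]{CDV}
A. Caponnetto and E. De Vito. Optimal rates for the regularized least-squares algorithm. \emph{Found. Comput. Math.}, 7(3):331--368, 2007.

\bibitem[Ghosal et~al.(2000)]{GGV}
S. Ghosal, J. K. Ghosh and A. W. van der Vaart. Convergence rates of posterior distributions. \emph{Ann. Statist.}, 28(2):500--531, 2000.

\bibitem[Hsu et~al.(2012)]{HKZ}
D. Hsu, S. M. Kakade and T. Zhang. A tail inequality for quadratic forms of subgaussian random vectors. \emph{Electron. Commun. Probab.}, 17(52):1--6, 2012.

\bibitem[Hucker and Wahl(2023)]{HW}
L. Hucker and M. Wahl. A note on the prediction error of principal component regression in high dimensions. \emph{Theory Probab. Math. Statist.}, 109:37--53, 2023. arXiv:2212.04959.

\bibitem[Kim et~al.(2026)]{Kim}
J. Kim, H. Fu, P. Bartlett, J. D. Lee and J. Wu. Principal component regression dominates all monotone spectral filters for linear regression. arXiv:2609.39440, 2026.

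\bibitem[Koltchinskii and Lounici(2017)]{KL}
V. Koltchinskii and K. Lounici. Concentration inequalities and moment bounds for sample covariance operators. \emph{Bernoulli}, 23(1):110--133, 2017.

\bibitem[Mourtada(2022)]{Mourtada}
J. Mourtada. Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. \emph{Ann. Statist.}, 50(4):2157--2178, 2022. arXiv:1912.10754.

\bibitem[Oliveira(2016)]{Oliveira}
R. I. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. \emph{Probab. Theory Related Fields}, 166:1175--1194, 2016. arXiv:1312.2903.

\bibitem[Vershynin(2012)]{Vershynin}
R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing}, pages 210--268. Cambridge University Press, 2012.

\end{thebibliography}

\appendix

\section{Main proofs}

\subsection{Proofs for Section \ref{sec_risk}}\label{app_main}

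\subsubsection*{Proof of Theorem \ref{thm_main}}

Write $\omega=\|\sw\|_\op$, $P=P_{\wh B}$ and $H=P(\X P)^+=(\X P)^+$. By the singular value decomposition, $H$ has rank $\wh r$ and $\|H\|_\op^2=1/(n\wh\eta)$, while $\X H$ and $H\X P$ are the orthogonal projections onto the column space and the row space of $\X P$.

Let $a=A(A^\T A)^{-1}\beta$. Then $\|a\|^2=\beta^\T(A^\T A)^{-1}\beta$ and $Z^\T\beta=X^\T a-W^\T a$. Hence $\Y=\X Pa+b+\Eps$ and
\[
\wh\alpha-a=-d+Hb+H\Eps,\qquad\text{where}\quad d=(I_p-H\X P)a,\quad b=\X P^\perp a-\W a .
\]
The excess risk is the second moment of $X_*^\T(\wh\alpha-a)+W_*^\T a$ given the data, so
\begin{equation}\label{decomp}
\R(\wh B)-\sigma^2\le4\left(\omega\|a\|^2+\|d\|_\Sigma^2+\|Hb\|_\Sigma^2+\|H\Eps\|_\Sigma^2\right).
\end{equation}

By Lemma \ref{lem_norm} below and $\Sigma\preceq S+\omega I_p$, inequality (\ref{change}) fails with probability at most $\sqrt2e^{-32Cn}\le2/n$. Next apply Lemma \ref{lem_quad} with $t=\log n$ to the $\gamma_w\sqrt\omega\|a\|$ sub-Gaussian vector $\W a$ and, conditionally on $\X$, to $\Eps$. Each of
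\begin{equation}\label{noise}
\|\W a\|^2\lesssim n\omega\|a\|^2,\qquad
\|H\Eps\|_\Sigma^2\lesssim\sigma^2\left(\|\Sigma^{1/2}H\|_F^2+\|\Sigma^{1/2}H\|_\op^2\log n\right)
\end{equation}
then fails with probability at most $1/n$. Assume from now on that (\ref{change}) and (\ref{noise}) hold.

Use (\ref{change}) at $v=d$, where $\X d=\X P^\perp a$ and $\|d\|\le\|a\|$. Use it again at $v=Hu$ for unit vectors $u$, where $\|\X Hu\|\le1$. This gives
\begin{equation}\label{two}
\|d\|_\Sigma^2\lesssim(\wh\psi+\delta_W)\|a\|^2,\qquad
h:=\|\Sigma^{1/2}H\|_\op^2\lesssim\frac1n\Big(1+\frac{\delta_W}{\wh\eta}\Big).
\end{equation}
Since $H^\T SH$ has rank at most $K\wedge\wh r$ and operator norm at most $h$,
\[
\|\Sigma^{1/2}H\|_F^2=\tr(H^\T SH)+\tr(H^\T\sw H)\le(K\wedge\wh r)\,h+\frac{\omega\wh r}{n\wh\eta}.
\]
Also $\|Hb\|_\Sigma^2\le h\|b\|^2\lesssim nh(\wh\psi+\omega)\|a\|^2$. Thus (\ref{decomp}) becomes
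\[
\R(\wh B)-\sigma^2\lesssim\Big[\frac{\omega\wh r}{\wh\eta}+nh\,(K\wedge\wh r+\log n)\Big]\frac{\sigma^2}{n}+\Big[\omega+\wh\psi+\delta_W+nh\,(\wh\psi+\omega)\Big]\|a\|^2 .
\]
Inserting the bound on $h$ and using $\omega\le\delta_W$ yields (\ref{bound}). \qed

\begin{lemma}\label{lem_norm}
Let $\kappa=1/(16\gamma_z^4)$ and $C=\kappa/1024$. If $K\le Cn$ and $\lambda\ge\tr(\sw)/(Cn)$, then with probability at least $1-\sqrt2\,e^{-\kappa n/32}$,
\begin{equation}\label{psd}
S\preceq\frac{64}{n}\X^\T\X+\lambda I_p .
\end{equation}
\end{lemma}

\begin{proof}
We may assume $\lambda>0$, as the case $\lambda=0$ follows by letting $\lambda\downarrow0$. Put
\[
Q=\frac n{64}(S+\lambda I_p),\qquad G=Q+\X^\T\X,\qquad V=\{v\in\RR^p: v^\T Sv\ge\kappa\},
\]
and let $T=T(\X)$ be the probability that the law $N(0,G^{-1})$ gives to $V$. We bound $T$ from below when (\ref{psd}) fails, and $\EE T$ from above.

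\emph{Lower bound.} Inequality (\ref{psd}) says that $S\preceq(32/n)G$. If it fails, then $\|S^{1/2}G^{-1}S^{1/2}\|_\op>32/n$. So for $g\sim N(0,G^{-1})$, the vector $S^{1/2}g$ has variance above $32/n$ along some unit vector. With $x^2=\kappa n/32$, $x>0$, and $(x+y)^2/2\le x^2+y^2$, we get
\begin{equation}\label{Tlow}
T\ge\PP\{|N(0,1)|\ge x\}=\sqrt{\frac2\pi}\int_0^\infty e^{-(x+y)^2/2}\,dy\ge\frac{e^{-\kappa n/32}}{\sqrt2}.
\end{equation}

\emph{Upper bound.} Let $\mu=N(0,Q^{-1})$. Comparing the two Gaussian densities, and applying Hadamard's inequality to $\det G/\det Q=\det(I_n+\X Q^{-1}\X^\T)$, gives
\begin{equation}\label{Tup}
T=\int_V\Big(\frac{\det G}{\det Q}\Big)^{1/2}e^{-\|\X v\|^2/2}\,\mu(dv)\le\int_V\prod_{i=1}^n\Big[(1+X_i^\T Q^{-1}X_i)\,e^{-(X_i^\T v)^2}\Big]^{1/2}\mu(dv).
\end{equation}
We bound the means of the two factors in the bracket. Since $S$ has rank $K$,
\[
\EE[X^\T Q^{-1}X]=\frac{64}n\tr\big[(S+\sw)(S+\lambda I_p)^{-1}\big]\le\frac{64}n\Big(K+\frac{\tr(\sw)}\lambda\Big)\le128\,C=\frac\kappa8 .
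\]
For the second factor, fix $v\in V$. Let $Z'$ be an independent copy of $Z$ and put $X'=AZ'+W$, with the same $W$. The variable $D=(X-X')^\T v/\sqrt{2v^\T Sv}$ has variance one and is $\gamma_z$ sub-Gaussian, so $\EE D^4\le\int_0^\infty 8s^3e^{-s^2/(2\gamma_z^2)}ds=1/\kappa$. As $X$ and $X'$ are i.i.d.\ given $W$, Jensen's inequality gives the first step of
\[
\big(\EE e^{-(X^\T v)^2}\big)^2\le\EE e^{-(X^\T v)^2-(X'^\T v)^2}\le\EE e^{-\kappa D^2}\le1-\kappa+\frac{\kappa^2}2\EE D^4\le e^{-\kappa/2}.
\]
The second step uses $y^2+z^2\ge(y-z)^2/2$ and $v^\T Sv\ge\kappa$. Now take expectations in (\ref{Tup}). By independence of the $X_i$ and the Cauchy--Schwarz inequality,
\[
\EE T\le\big[(1+\kappa/8)\,e^{-\kappa/4}\big]^{n/2}\le e^{-\kappa n/16}.
\]
By Markov's inequality, the lower bound (\ref{Tlow}) on $T$ holds with probability at most $\sqrt2\,e^{-\kappa n/32}$.
\end{proof}

\subsubsection*{Proof of Remark \ref{rem_tails}}

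The tails of $Z$ were used only to bound $\EE D^4$. We now have $\EE D^4\le(L+3)/2\le2L$, so Lemma \ref{lem_norm} holds with $\kappa=1/(2L)$. The tails of $W$ were used only for the first bound in (\ref{noise}). Chebyshev's inequality gives $\|\W a\|^2\le(1+\sqrt L)\,n\,a^\T\sw a$ with probability at least $1-1/n$. \qed

\subsection{Proofs for Section \ref{sec_general}}

\subsubsection*{Proof of Proposition \ref{prop_general}}

(a) Among the minimizers of $\|\Y-\X\alpha\|$ over the range of $\wh B$, the vector $\wh\alpha$ is the one of least norm. If $\wh B$ is an isometry, the same is true of $\wt\alpha$. If $\rank(\X\wh B)=\rank(\wh B)$, the minimizer is unique.

(b) Repeat the proof of Theorem \ref{thm_main} with $\wt H$ in place of $H$. It still has rank $\wh r$, and $\X\wt H$ is still the orthogonal projection onto the column space of $\X P$. Apart from the value of $\|\wt H\|_\op$, the only change is in (\ref{two}), where $\|d\|\le\|a\|$ becomes $\|d\|\le\|I_p-\wt H\X P\|_\op\|a\|$.

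(c) Fix $n$, and let $K=1$, $p=n+1$ and $\beta=1$. For $t>0$, take
\[
A=(t,0,\dots,0)^\T,\qquad \wh B={\rm diag}(t^{-2},1,\dots,1),
\]
and let $Z$, $W$ and $t\eps$ be standard Gaussian and not depend on $t$. Write $\X=[\,x\ \ F\,]$, where $x$ is the first column. The $n\times n$ matrix $F$ does not depend on $t$ and is almost surely invertible. As $t\to\infty$, almost surely $\|x\|=O(t)$ and $\|\Y\|=O(1)$, so
\[
|A^\T\wt\alpha|=t^{-3}\big|x^\T(t^{-4}xx^\T+FF^\T)^{-1}\Y\big|\le\frac{\|x\|\,\|\Y\|}{t^3\sigma_n^2(F)}\to0 .
\]
The excess risk of $\wt\alpha$ is at least $(1-A^\T\wt\alpha)^2$, which tends to $1$. On the other hand, $P_{\wh B}=I_p$, so $\wh r=n$, $\wh\psi=0$ and $\wh\eta\ge\sigma_n^2(F)/n$. Since $\delta_W$ is fixed and $\sigma^2=\beta^\T(A^\T A)^{-1}\beta=t^{-2}$, the right side of (\ref{bound}) tends to $0$ almost surely. All three sub-Gaussian constants equal $1$ for every $t$, so the probability of (\ref{bound}) tends to $0$. \qed

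\section{Auxiliary lemma}\label{app_aux}

The following is a form of the inequality of \citet{HKZ}. We include its proof to keep the argument self-contained.

\begin{lemma}\label{lem_quad}
Let $\xi$ be a $\gamma$ sub-Gaussian vector, $M$ a fixed matrix and $t\ge0$. With probability at least $1-e^{-t}$,
\[
\|M\xi\|^2\le\gamma^2\left(2\|M\|_F^2+4t\|M\|_\op^2\right).
\]
\end{lemma}

\begin{proof}
The cases $\gamma=0$ and $M=0$ are trivial. Otherwise rescale so that $\gamma=1$ and $\|M\|_\op^2=1/2$. For an independent standard Gaussian vector $g$,
\[
\EE e^{\|M\xi\|^2/2}=\EE e^{g^\T M\xi}\le\EE e^{\|M^\T g\|^2/2}=\prod_j\big(1-\sigma_j^2(M)\big)^{-1/2}\le e^{\|M\|_F^2},
\]
because $(1-s)^{-1/2}\le e^s$ on $[0,1/2]$. Markov's inequality gives $\|M\xi\|^2\le2\|M\|_F^2+2t$ with probability at least $1-e^{-t}$.
\end{proof}

\end{document}
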